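# An Area Threshold for Learning Collage Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of whether a collage operation, that is, a union of affine images of its arguments, is determined by finitely many examples consisting of a term and its picture. For arity at least three and polygonal basic shapes, this holds for all operations if and only if the shapes have no common interior point. In that case terms of height three suffice. Otherwise, the answer depends on the sum of the absolute determinants of the transformations. Below one, almost every operation is determined by finitely many examples, and the height needed to tell rational operations apart is linear in their bit length. Arbitrarily little above one, there is an open set of operations that no finite corpus determines. Moreover, for a sufficiently large fixed arity, equivalence is then undecidable and the required height has no computable bound.

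## 1. Introduction

A learner that infers the meaning of an operator from composite expressions sees only what survives the composition. In the case of pictures, one part may cover another. A hypothesis can then reproduce every training example exactly and still be wrong about a part that was never visible.

Björklund, Dahlgren Lindström and Drewes (2022) introduce template algebras as a framework for learning tasks of this kind. In one of their instantiations, some basic shapes are known and the missing operator is a collage operation

$$F(P_1,\dots,P_k)=f_1(P_1)\cup\dots\cup f_k(P_k),$$

where the $f_i$ are affine transformations of the plane. They propose to generate a corpus of terms with their pictures and to fit the $f_i$ by minimising a distance between pictures. They also remark that additional shapes may make learning easier.

We ask a question that precedes the choice of a training method: *is there a finite corpus on which zero loss implies correctness on all terms, and how deep must its terms be?*

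The answer depends on whether the shapes have a common interior point, and on the *weight* $\sum_i|\det f_i|$ of the operations. We show the following.

- **No common interior point.** Terms of height three determine every operation. For shapes without a common symmetry, each operation is determined by a corpus of size polynomial in $k$. A corpus that works for all operations needs size $\tau^k$, up to a polynomial factor, where $\tau>1$ is a fractional covering number of the shapes.
- **A common interior point and a weight bound below one.** Almost every operation is determined by a finite corpus, although there can be exceptions. Operations with $s$-bit coefficients are told apart at height $\Theta(s)$, and equivalence is decidable in polynomial time.
- **A common interior point and a weight bound above one.** For $k\ge3$, there is an open set of operations that no finite corpus determines. For every $k$ beyond an absolute constant, equivalence is undecidable and no computable function of $s$ bounds the required height.

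The negative results hold for every set of shapes with a common interior point, for instance a single square. Adding one shape that is disjoint from an existing one lowers the required height from uncomputable to three.

### 1.1 Related work

Finite sets of examples that single out a target are studied as teaching sets (Goldman and Kearns, 1995) and, relative to a learner, as characteristic sets (de la Higuera, 1997). Sets that work for all targets are known as test sets. Finite test sets always exist for morphisms of free monoids (Albert and Lawrence, 1985), but not for finite substitutions (Lawrence, 1986). We are not aware of corresponding results for collage algebras, for which Drewes (2006) is the standard reference.

Affine maps have been fitted to fractal images by gradient descent (Tu et al., 2023) and by trained predictors (Yamaguti, 2026). The latter paper points out that symmetries prevent the recovery of parameters. We require only that a hypothesis produces the right pictures, so our negative results do not stem from such ambiguities.

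Dube (1993) encoded the Post correspondence problem in affine maps. Undecidability results for languages generated by collage grammars are given by Drewes and Kreowski (1996) and Dassow et al. (1996). Closest to our reduction is the theorem of Jolivet and Kari (2014) that it is undecidable whether an attractor of a planar graph-directed affine system with three states is the unit square. We borrow their idea of overlaying two sets, one for each side of a correspondence instance. Our construction needs no states, uses a fixed number of maps, and has weight arbitrarily close to one. It also shows that equality of attractors is undecidable for ordinary planar iterated function systems with these properties.

The counting in Theorem 4 adapts the argument by which fractional covers govern covers of product sets (McEliece and Posner, 1971).

### 1.2 Outline

Section 2 fixes notation. Section 3 formalises the question and proves two lemmas. Section 4 treats the three cases in turn, and Section 5 lists what remains open.

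## 2. Preliminaries

### 2.1 Sets, maps, and polygons

We write $[k]=\{1,\dots,k\}$, and $\triangle$ for symmetric difference. Given maps $f_i$ and a word $w=i_1\cdots i_n$, we let $f_w=f_{i_1}\circ\dots\circ f_{i_n}$. The determinant of an affine map is that of its linear part.

A *polygon* is a finite nonempty union of closed nondegenerate triangles. It is the closure of its interior, so the symmetric difference of two distinct polygons has nonempty interior. A line $\ell$ is an *edge line* of a polygon if, near some point of $\ell$, the polygon coincides with a half-plane bounded by $\ell$. The finitely many edge lines cover the boundary, and their intersection points include the vertices of the convex hull.

By Hutchinson (1981), contractions $f_1,\dots,f_k$ have a unique nonempty compact *attractor* $A=\bigcup_i f_i(A)$. For every nonempty compact $X$, the sets $\bigcup_{|w|=n}f_w(X)$ converge to $A$ in the Hausdorff metric. Hence $A\subseteq X$ if $\bigcup_i f_i(X)\subseteq X$, and $X\subseteq A$ if $X\subseteq\bigcup_i f_i(X)$.

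### 2.2 Terms and Collage Operations

Fix an arity $k\ge2$ and a finite nonempty set $\mathcal P$ of polygons with rational vertices, called *shapes*. The shapes are *separated* if no point is interior to all of them.

Every shape is a *term* of height $0$. If $t_1,\dots,t_k$ are terms, then so is $\sigma[t_1,\dots,t_k]$, where $\sigma$ is the operator symbol to be learnt. Nodes are addressed by words in $[k]^*$. We write $t(w)$ for the shape at a leaf $w$, and $t[w\leftarrow C]$ for the result of replacing the subterm at a node $w$ by the shape $C$. We fix a shape $C_0$ and let $T_n$ be the term whose leaves are all at depth $n$ and labelled $C_0$.

An *operation* is a tuple $F=\langle f_1,\dots,f_k\rangle$ of invertible affine maps of $\mathbb R^2$. The operations thus form an open subset of $\mathbb R^{6k}$. Interpreting $\sigma$ by $F$ gives

$$\mathrm{val}_F(t)=\bigcup_{w\text{ a leaf of }t}f_w(t(w)).$$

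The *weight* of $F$ is $\rho(F)=\sum_i|\det f_i|$. We say that $F$ has *precision* $s$ if its coefficients are fractions whose numerators and denominators have absolute value at most $2^s$. Throughout, $G=\langle g_1,\dots,g_k\rangle$ denotes a second operation.

## 3. Learning under Occlusion

Operations $F$ and $G$ *agree* on $t$ if $\mathrm{val}_F(t)=\mathrm{val}_G(t)$. This is what zero loss means, both for the Hausdorff distance and for the area of the symmetric difference. They are *equivalent* if they agree on all terms.

A set $\mathcal T$ of terms is *characteristic* for $F$ if every $G$ that agrees with $F$ on $\mathcal T$ is equivalent to $F$. It is *universal* if it is characteristic for every operation. Its *size* is the total number of nodes of its terms.

For $\rho>0$, let $H_\rho(s)$ be the least $n$ such that any two operations of precision $s$ and weight at most $\rho$ are equivalent if they agree on all terms of height at most $n$. This number is finite because there are finitely many such operations. A learner that only sees terms of smaller height fails on some target in this class, whatever its computational power.

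Two examples that differ at one node reveal the part at that node, except where it is covered.

**Lemma 1.** *If $F$ and $G$ agree on $t$ and on $t[w\leftarrow C]$, then $f_w(C)\triangle g_w(C)\subseteq\mathrm{val}_F(t)$.*

*Proof.* Every leaf of $t[w\leftarrow C]$ other than $w$ is a leaf of $t$ with the same label. Hence

$$\mathrm{val}_F(t[w\leftarrow C])\setminus\mathrm{val}_F(t)=f_w(C)\setminus\mathrm{val}_F(t).$$

The same holds for $G$, so $f_w(C)$ and $g_w(C)$ coincide outside $\mathrm{val}_F(t)=\mathrm{val}_G(t)$. ∎

Let $\Gamma$ be the group of affine bijections that map every shape onto itself. Since $\Gamma$ may be nontrivial, the images of the shapes need not determine a map. We say that $F$ and $G$ *match* if $f_w(C)=g_w(C)$ for all shapes $C$ and all $w$ with $|w|\le3$.

**Lemma 2.** *Matching operations are equivalent.*

*Proof.* Put $\gamma_w=f_w^{-1}g_w$. We know that $\gamma_w\in\Gamma$ for $|w|\le3$, and it suffices to prove this for all $w$. For $i\in[k]$ we have

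$$\gamma_{iw}=(f_w^{-1}\gamma_if_w)\,\gamma_w.\tag{1}$$

Let $\Gamma_n$ be the group of all $\gamma$ such that $f_w^{-1}\gamma f_w\in\Gamma$ whenever $|w|\le n$. By (1), $\gamma_i\in\Gamma_2$. The groups $\Gamma_n$ decrease and satisfy $\Gamma_{n+1}=\Gamma\cap\bigcap_i f_i\Gamma_nf_i^{-1}$. The sequence is therefore constant as soon as two consecutive members are equal.

The orientation-preserving elements of $\Gamma$ act faithfully, by cyclic shifts, on the vertices of the convex hull of $C_0$. They thus form a finite cyclic group $\Gamma^+$. Let $\Lambda=\Gamma_1\cap\Gamma^+$. Each $f_i^{-1}\Lambda f_i$ is a subgroup of $\Gamma^+$ of the same order as $\Lambda$, so it equals $\Lambda$. Hence $\Lambda\subseteq\Gamma_n$ for all $n$.

As $\Lambda$ has index at most two in $\Gamma_1$, either $\Gamma_2=\Gamma_1$ or $\Gamma_2=\Lambda$. In both cases $\Gamma_n=\Gamma_2$ for all $n\ge2$. So $f_w^{-1}\gamma_if_w\in\Gamma$ for all $w$, and (1) yields $\gamma_w\in\Gamma$ by induction on $|w|$. ∎

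For rational operations, matching can be tested in polynomial time by comparing $O(k^3)$ pairs of polygons.

## 4. The Three Cases

### 4.1 Separated shapes

Call a point *generic* if it lies on no edge line of a shape. If the shapes are separated, every generic point lies outside some shape.

**Theorem 3.** *If the shapes are separated, then operations that agree on all terms of height at most three match. In particular, these terms form a universal set, and equivalence of rational operations is decidable in polynomial time.*

*Proof.* Let $x$ be such that $f_u^{-1}(x)$ is generic for all $u\in[k]^3$. This excludes only finitely many lines. Label each $u\in[k]^3$ with a shape that does not contain $f_u^{-1}(x)$. The resulting term $t$ satisfies $x\notin\mathrm{val}_F(t)$. By Lemma 1, $x\notin f_w(C)\triangle g_w(C)$ for all shapes $C$ and all $|w|\le3$. These symmetric differences therefore have empty interior and are empty. The remaining statements follow from Lemma 2. ∎

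Height three cannot be lowered in general. Take the shapes $[-1,1]^2$ and $[-2,2]^2\setminus(-1,1)^2$, and let $f_i(x,y)=(y,1+x)$ and $g_i(x,y)=(y,1-x)$ for all $i$. The linear parts preserve both shapes, so only the orbit of the origin matters. It continues with $(0,1),(1,1),(1,2)$ under $f_i$, and with $(0,1),(1,1),(1,0)$ under $g_i$. Thus $F$ and $G$ agree up to height two but not on $T_3$.

We next compare corpora chosen for a given target with corpora generated in advance. Define $\tau$ by

$$\frac1\tau=\max_\mu\ \min_{y\text{ generic}}\ \mu\{C\in\mathcal P\mid y\notin C\},$$

where $\mu$ ranges over the probability distributions on $\mathcal P$. For separated shapes, $1<\tau\le|\mathcal P|$. For $r\ge2$ pairwise disjoint shapes, $\tau=r/(r-1)$. In the following theorem, the shapes are fixed and $k$ varies.

**Theorem 4.** *Let the shapes be separated and let $\Gamma$ be trivial. Every operation has a characteristic set of size $O(k^4)$. The least size of a universal set is at least $\tau^{k-1}$ and at most $O(k^3\tau^k)$.*

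*Proof.* Let $r=|\mathcal P|$. Suppose that $\mathcal U$ is a set of terms of height one such that $\bigcap_{t\in\mathcal U}\mathrm{val}_F(t)$ has empty interior. Consider the terms $t[i\leftarrow C]$ with $t\in\mathcal U$, $i\in[k]$ and $C\in\mathcal P$, which include those of $\mathcal U$. If $G$ agrees with $F$ on them, Lemma 1 gives $f_i(C)=g_i(C)$ for all $i$ and $C$, and thus $F=G$. These terms therefore form a characteristic set of size $O(k^2|\mathcal U|)$.

For a given $F$, the edge lines of the polygons $f_i(C)$ cut the plane into $O(k^2)$ open regions. For each region and each $i$, some shape $C_i$ is such that $f_i(C_i)$ misses the region. One term $\sigma[C_1,\dots,C_k]$ per region yields a suitable $\mathcal U$.

To obtain one $\mathcal U$ for all $F$, draw $\lceil rk\tau^k\rceil$ terms of height one, choosing all leaves independently from an optimal $\mu$. For generic $y_1,\dots,y_k$, a random term $\sigma[C_1,\dots,C_k]$ satisfies $y_i\notin C_i$ for all $i$ with probability at least $\tau^{-k}$. This event depends only on which shapes contain each $y_i$, leaving at most $2^{rk}$ cases. Since $2^{rk}e^{-rk}<1$, some outcome contains such a term in every case. Taking $y_i=f_i^{-1}(x)$ shows that this outcome is suitable for every $F$.

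For the lower bound, let $\mathcal T$ have size less than $\tau^{k-1}$. By the minimax theorem for finite games, there is a distribution on generic points such that every shape misses the random point with probability at most $1/\tau$. Draw $y_2,\dots,y_k$ independently from it. For a subterm of the form $\sigma[t_1,C_2,\dots,C_k]$ with shapes $C_j$, the probability that $y_j\notin C_j$ for all $j\ge2$ is at most $\tau^{1-k}$. By the union bound, we can fix the $y_j$ so that every such subterm occurring in $\mathcal T$ has $y_j\in C_j$ for some $j\ge2$.

Let $B$ be a closed disc about the origin with all $y_j$ in its interior. For $j\ge2$ put $f_j(x)=g_j(x)=\lambda(x-y_j)$. As the $y_j$ are generic, we can take $\lambda$ so large that $f_j(B)\supseteq B$, and $f_j(C)\supseteq B$ whenever $y_j\in C$. Define

$$P(C)=C,\qquad P(\sigma[t_1,\dots,t_k])=\bigcup_{j\ge2}f_j(P(t_j)).$$

Then $P(t)\supseteq B$ for every subterm $t=\sigma[t_1,\dots,t_k]$ occurring in $\mathcal T$. This follows from the choice of the $y_j$ if $t_2,\dots,t_k$ are all shapes, and by induction otherwise.

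Finally, let $f_1(x)=\eta x$ and $g_1(x)=\eta x/2$, where $\eta>0$ is so small that $\eta P(t)\subseteq B$ for all subterms $t$ occurring in $\mathcal T$. By induction, both operations evaluate each of these subterms to $P(t)$. They do not match, so by Theorem 3 they are not equivalent. Hence $\mathcal T$ is not universal. ∎

### 4.2 Weight below one

If the shapes have a common interior point, choosing the leaves no longer suffices to uncover a part. For weight below one, deep subterms can be used instead, because their pictures have small area.

**Theorem 5.** *If $\rho(F)<1$, then $G$ is equivalent to $F$ if and only if the two match. For $0<\rho<1$ we have $H_\rho(s)=O(s)$. If the shapes are not separated, then $H_\rho(s)=\Theta(s)$ for $0<\rho<1$, and $H_1(s)\ge2^{\Omega(s)}$.*

*Proof.* Suppose that $F$ and $G$ agree up to height $n\ge3$. For $|w|\le3$, Lemma 1 with $t=T_n$ gives

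$$\mathrm{area}\big(f_w(C)\triangle g_w(C)\big)\le\rho(F)^n\,\mathrm{area}(C_0).\tag{2}$$

Letting $n\to\infty$, and using Lemma 2 for the converse, proves the first statement.

If $F$ and $G$ have precision $s$, the edge lines of $f_w(C)$ and $g_w(C)$ have equations with $O(s)$-bit integer coefficients. If the two polygons differ, their symmetric difference contains one of the bounded regions cut out by these lines. That region is convex and its vertices have $O(s)$-bit rational coordinates, so its area is at least $2^{-O(s)}$. Together with (2), this gives $H_\rho(s)=O(s)$.

For the lower bounds, move the origin to a rational common interior point. This changes precision by at most a constant factor. There are $a,R>0$ such that every shape contains the disc of radius $a$ about the origin and lies in the disc of radius $R$. Let $0<\lambda<1$ and $\eta=2^{-s}$, and put

$$f_1(x)=g_1(x)=\lambda x,\qquad f_j(x)=\eta x,\qquad g_j(x)=\eta x/2\qquad(j\ge2).$$

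If $a\lambda^n\ge\eta R$, induction shows that the image of the first argument covers those of all others in every term of height at most $n$. So $F$ and $G$ agree up to height $n$. They do not match, and are hence inequivalent whenever $\rho(F)<1$.

For a rational constant $\lambda$ with $\lambda^2<\rho$ and large $s$, both weights are at most $\rho$ and we may take $n=\Omega(s)$. For $\lambda=1-\eta$ and large $s$, both weights are below one. Here we may take $n=2^s$, since then $\lambda^n\ge1/4$. ∎

The bound on $H_\rho$ concerns hypotheses of limited precision. A characteristic set must exclude all inequivalent hypotheses at once.

**Theorem 6.** *Among the operations of weight below one, those with a finite characteristic set include an open set of full Lebesgue measure.*

*Proof.* For each edge line $\ell$ of $C_0$, fix a point $z_\ell\in\ell$ near which $C_0$ is a half-plane bounded by $\ell$. Let $\mathcal O$ consist of those $F$ of weight below one such that, for all $i$ and $\ell$, there is an $n\ge1$ with $f_i(z_\ell)\notin\mathrm{val}_F(T_n)$. This set is open, because the compact set $\mathrm{val}_F(T_n)$ depends continuously on $F$.

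Let $F\in\mathcal O$ and choose one such $n$ for each pair $(i,\ell)$. Suppose that $G$ agrees with $F$ on the corresponding terms $T_n$ and $T_n[i\leftarrow C_0]$. By Lemma 1, $g_i(C_0)$ coincides with $f_i(C_0)$ near $f_i(z_\ell)$. Hence $g_i^{-1}f_i$ permutes the edge lines of $C_0$, and therefore their intersection points. Three of these points are not collinear, so there are only finitely many possible $G$. Adding one distinguishing term for each inequivalent one gives a finite characteristic set.

It remains to show that the set $\mathcal N$ of operations of weight below one outside $\mathcal O$ is null. For $v\in[0,1]^2$, let $F^v$ consist of the maps $x\mapsto f_i(x+v)-v$. The transformation $F\mapsto F^v$ preserves weight. It also preserves Lebesgue measure, since it fixes the linear parts and shifts the translation parts by amounts depending only on the linear parts.

Let $B$ be a disc containing $C_0+[0,1]^2$. If $F^v\in\mathcal N$, then for some $i$ and $\ell$,

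$$f_i(z_\ell+v)\in\bigcap_{n\ge1}\ \bigcup_{|w|=n}f_w(B).$$

The set on the right does not depend on $v$, and has area zero because $\rho(F)<1$. For each $F$, the vectors $v$ with $F^v\in\mathcal N$ thus form a null set. By Fubini's theorem, $\mathcal N$ is null. ∎

Exceptions exist at arbitrarily small weight.

**Example 7.** Let $C_0=[0,1]^2$ be the only shape, $k=4$, and $0<\delta\le1/4$. Let $\alpha_1,\alpha_2,\alpha_3$ be the increasing affine maps from $[0,1]$ onto $[0,\delta]$, $[\delta,1-\delta]$ and $[1-\delta,1]$. Put

$$\begin{aligned}f_1(x,y)&=(x,\alpha_1(y)),&f_2(x,y)&=(\delta x,\alpha_2(y)),\\ f_3(x,y)&=(x,\alpha_3(y)),&f_4(x,y)&=(\delta^2x,\alpha_2(y)).\end{aligned}$$

Then $\rho(F)<4\delta$. Given $n\ge1$, obtain $G$ by replacing $f_4$ with $f_4+(0,\delta^n)$. By Theorem 5, $G$ is not equivalent to $F$. We show that the two agree up to height $n$, so that $F$ has no finite characteristic set.

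For $a\in\{1,2,3\}^*$, let $J_a=\alpha_a([0,1])$ and let $\nu(a)$ count the occurrences of $2$ in $a$. Set

$$M=\bigcup_{a\in\{1,2,3\}^n}f_a(C_0)=\bigcup_{a\in\{1,2,3\}^n}[0,\delta^{\nu(a)}]\times J_a.$$

Let $t=\sigma[t_1,\dots,t_4]$ have height at most $n$. Each $a\in\{1,2,3\}^n$ has a prefix that is a leaf of $t$, and all $f_i$ map $C_0$ into itself. Hence the images of the first three arguments cover $M$. By induction on height, it suffices to show that $f_{4w}(C_0)$ differs from its translate by $(0,\delta^n)$ only within $M$, whenever $|w|<n$.

Let $b$ be the word $4w$ with every $4$ replaced by $2$. Then $f_{4w}(C_0)=[0,\lambda]\times J_b$ for some $\lambda\le\delta^{\nu(b)+1}$. The difference lies in the sets $[0,\lambda]\times[e,e+\delta^n]$, where $e$ is an endpoint of $J_b$.

Each such $e$ is the left endpoint of some $J_a$ with $|a|=n$ and $\nu(a)\le\nu(b)+1$. For the left endpoint of $J_b$, take $a=b1^{n-|b|}$. For the right one, take the lexicographic successor of $b3^{n-|b|}$, which exists because $b$ starts with $2$. As $J_a$ has length at least $\delta^n$, the difference lies in $M$.

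### 4.3 Weight above one

Throughout this subsection, the shapes have a common interior point and $\rho>1$ is arbitrary. An operation can now keep an open region covered in all of its pictures.

**Theorem 8.** *For $k\ge3$, there is a nonempty open set of operations of weight below $\rho$, consisting of contractions, none of which has a finite characteristic set.*

*Proof.* Let $U$ be an open disc contained in all shapes, and let $K$ be a concentric closed rectangle with side ratio $\sqrt2$. Two similarities of ratio $1/\sqrt2$ map $K$ onto its halves. Enlarging each image slightly about its centre gives contractions $f_1,f_2$ with $|\det f_1|+|\det f_2|<\rho$ and

$$K\subseteq f_1(\operatorname{int}K)\cup f_2(\operatorname{int}K).$$

If $K$ is small enough, both maps send some closed disc $B_0\subseteq U$ into its own interior. They do the same for a sufficiently large closed disc $B$ containing all shapes. Choose contractions $f_3,\dots,f_k$ that map $B$ into $\operatorname{int}K$ and keep the weight below $\rho$. For fixed $K$, $B_0$ and $B$, all these conditions are open. Let $F$ be any operation satisfying them.

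The attractor $A$ of $f_1,f_2$ satisfies $K\subseteq A\subseteq B_0\subseteq U$. Define

$$P(C)=C,\qquad P(\sigma[t_1,\dots,t_k])=f_1(P(t_1))\cup f_2(P(t_2)).$$

By induction, $A\subseteq\operatorname{int}P(t)$ and $P(t)\subseteq B$ for all $t$. Moreover, $P(T_n)\to A$.

Let $F_v$ be $F$ with $f_3$ replaced by $f_3+v$, and let

$$E=\{v\in\mathbb R^2\mid f_3(P(t))+v\subseteq A\text{ for all terms }t\}.$$

This set is compact and contains $0$. For $v\in E$, induction gives $\mathrm{val}_{F_v}=P$. In particular, $\mathrm{val}_F=P$. Conversely, suppose that $\mathrm{val}_{F_v}=P$. Evaluating $\sigma[T_n,T_n,t,\dots,t]$ shows that $f_3(P(t))+v\subseteq P(T_{n+1})$ for all $n$, so $v\in E$. Thus $F_v$ is equivalent to $F$ exactly when $v\in E$.

Let $v_0$ be a boundary point of $E$, and let $\mathcal T$ be a finite set of terms. For each subterm $t=\sigma[t_1,\dots,t_k]$ occurring in $\mathcal T$, the compact set $f_3(P(t_3))+v_0$ lies in $A$, and hence in the open set $\operatorname{int}P(t)$. The finitely many inclusions $f_3(P(t_3))+v\subseteq P(t)$ therefore also hold for some $v\notin E$ close to $v_0$. By induction, $F_v$ agrees with $F$ on $\mathcal T$, although it is not equivalent to $F$. ∎

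We now show that limiting the precision does not give an effective remedy. We use the fact that the following problem is undecidable for some fixed $m$. Given pairs $(u_0,v_0),\dots,(u_m,v_m)$ of nonempty words over $\{1,2\}$, is there a word $i_1\cdots i_n\in[m]^*$ such that

$$u_{i_1}\cdots u_{i_n}u_0=v_{i_1}\cdots v_{i_n}v_0\,?$$

This is the mirror image of the modified Post correspondence problem. A fixed $m$ is obtained by applying the standard reduction (Sipser, 2013, Section 5.2) to one universal Turing machine and coding letters by binary blocks of equal length.

Let $k\ge k_0:=18m+31$. Write $I=[-1,1]$ and $Q=I^2$. After a rational change of coordinates, which does not affect weights, every shape contains $Q$ and lies in $B=[-R,R]^2$ for some $R\ge1$. Choose an integer $N$ so large that

$$\varepsilon:=\frac{8m+5}{N}\le\frac1{10R}\qquad\text{and}\qquad1+(k+9)\varepsilon^2\le\rho.$$

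Put $Z=\varepsilon Q$ and $c=4(m+1)/(N-1)$, and note that $c\le\varepsilon$.

For $0\le d\le2m+1$, let $\psi_d(x)=(x+4d)/N$. The intervals $\psi_d(I)$ are pairwise disjoint and lie in $[-\varepsilon,\varepsilon]$. Write $\bar\imath=i+m+1$ for $0\le i\le m$. Since $Nc=c+4(m+1)$, we have

$$\psi_{\bar\imath}(x+c)=\psi_i(x)+c.\tag{3}$$

Given an instance, append the end marker $0$ to both $u_0$ and $v_0$. This does not change the solutions. For $0\le i\le m$, define

$$h_i(x,y)=(\psi_i(x),\psi_{u_i}(y)),\qquad h_{\bar\imath}(x,y)=(\psi_{\bar\imath}(x),\psi_{v_i}(y)).$$

Let $X_d=h_d(\operatorname{int}Q)$ and $D=\{i,\bar\imath\mid i\in[m]\}$, and put

$$\Omega=\bigcup_{w\in D^*}h_w(X_0\cup X_{\bar0})\subseteq Z.$$

The set $\Omega$ will serve as a pattern of holes in $Q$. The next lemma says when two shifted copies of the pattern have a hole in common.

**Lemma 9.** *The instance has a solution if and only if there is a point $z$ such that both $z$ and $z+(c,0)$ belong to $\Omega$.*

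*Proof.* Let $w$ be a solution, and let $\bar w$ be $w$ with all letters barred. By (3), $\psi_{\bar0}(c)=c$. The points $z=h_{w0}(0,0)$ and $z'=h_{\bar w\bar0}(c,0)$ lie in $\Omega$. Their first coordinates differ by $c$, again by (3), and their second coordinates are equal because $w$ is a solution.

Conversely, let $z\in h_a(Q)$ and $z+(c,0)\in h_{a'}(Q)$, where $a,a'\in D^*\{0,\bar0\}$. If $\psi_{d'}(\xi')=\psi_d(\xi)+c$ with $\xi,\xi'\in I$, then

$$4(d'-d-m-1)=c+\xi-\xi'.$$

The right-hand side has absolute value less than $4$. Hence $d'=d+m+1$ and $\xi'=\xi+c$. Applying this letter by letter to the first coordinates shows that $a=w0$ and $a'=\bar w\bar0$ for some $w=i_1\cdots i_n\in[m]^*$.

The second coordinate of $z$ then lies in $\psi_u(I)\cap\psi_v(I)$, where $u=u_{i_1}\cdots u_{i_n}u_0$ and $v=v_{i_1}\cdots v_{i_n}v_0$. Since the $\psi_d(I)$ are disjoint subintervals of $I$, one of $u$ and $v$ is a prefix of the other. Each contains the marker $0$ exactly once, at its end, so $u=v$. ∎

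We now build two operations. Define

$$\varphi(z)=\varepsilon z+(\tfrac12,0),\qquad\varphi'(z)=\varphi(z-(c,0)),\qquad\pi(z)=3\varepsilon z+(2\varepsilon,0).$$

The maps $\varphi$ and $\varphi'$ send $Q$ into $Q\setminus Z$. They overlay two copies of the pattern on the open square $W=\varphi(\operatorname{int}\frac12Q)$.

The map $\pi$ is used to cover holes where they are not wanted. We have $\pi(B)\subseteq\frac12Q$, $Z\subseteq\pi(Q)$ and $\pi(Z)\cap Z=\emptyset$. The set $S=Q\setminus\Omega$ contains $Q\setminus Z$, and therefore

$$S\cup\pi(S)=Q.\tag{4}$$

The closures of the $2m+3$ open rectangles $X_0,\dots,X_{2m+1},W$ lie in $\operatorname{int}Q$ and have disjoint projections onto the first axis. The rest of $Q$ is thus a union of $8m+14$ closed rectangles $Y$ with disjoint interiors: one above and one below each open rectangle, and the upper and lower halves of the $2m+4$ remaining vertical strips. Let $\theta_Y$ be the affine map from $Q$ onto $Y$ with positive diagonal linear part.

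The *base maps* are

- $\theta_Y$ and $\theta_Y\pi$ for every $Y$,
- $h_d$ for every $d\in D$, and
- $\varphi$ and $\varphi'$.

There are $18m+30=k_0-1$ of them. Let $p=\varphi\pi$ and $p'=p-(1,0)$. The operations $F$ and $G$ both begin with the base maps, in the same order. The remaining positions are filled with $p$ in $F$, and with $p'$ in $G$. Note that

$$p(B)\subseteq Q\setminus Z,\qquad p'(B)\subseteq Q\setminus(Z\cup W).\tag{5}$$

All these maps are rational contractions with diagonal linear part. They map $Q$ into $Q$, and hence $B$ into $B$. The determinants of the $\theta_Y$ and $h_d$ sum to at most $1$, because their images of $Q$ have disjoint interiors. Those of the $\theta_Y\pi$ sum to at most $9\varepsilon^2$, and every other map has determinant at most $\varepsilon^2$. Both weights are thus at most $\rho$.

**Lemma 10.** *If the instance has no solution, then $F$ and $G$ are equivalent. Otherwise they have different attractors and disagree on $T_n$ for all large $n$.*

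*Proof.* By (4), each rectangle $Y$ equals $\theta_Y(S)\cup\theta_Y\pi(S)$. The set $S$ misses $X_0$ and $X_{\bar0}$. For $d\in D$ we have $S\cap X_d\subseteq h_d(S)$, because $h_d(\Omega)\subseteq\Omega$. Hence the images of $S$ under the base maps cover $S\setminus W$.

Suppose that there is no solution. For $z\in\frac12Q$, both $z$ and $z+(c,0)$ lie in $Q$, and by Lemma 9 one of them lies in $S$. Since $\varphi(z)=\varphi'(z+(c,0))$, we get $W\subseteq\varphi(S)\cup\varphi'(S)$. So the images of $S$ under the base maps cover all of $S$. It follows by induction that

$$S\subseteq\mathrm{val}_F(t)=\mathrm{val}_G(t)\subseteq B$$

for all $t$. Indeed, this holds for shapes. In the inductive step, the base maps contribute the same superset of $S$ to both values, while by (5) the other maps contribute subsets of $S$.

Suppose now that there is a solution, and let $z$ be as in Lemma 9. Then $\varphi(z)\in W\subseteq S$. By (4), $W\subseteq\varphi(S)\cup p(S)$, so $S\subseteq\bigcup_i f_i(S)$. Hence $\varphi(z)$ lies in every $\mathrm{val}_F(t)$, and in the attractor of $F$.

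Let $A\subseteq Q$ be the attractor of $G$. No map of $G$ has an image of $Q$ that meets $X_0$ or $X_{\bar0}$, so $A$ misses these two sets. For $d\in D$, the only map of $G$ whose image of $Q$ meets $X_d$ is $h_d$, so $A\cap X_d\subseteq h_d(A)$. By induction on $|w|$, $A$ misses $h_w(X_0\cup X_{\bar0})$ for all $w\in D^*$. That is, $A\cap\Omega=\emptyset$.

In the same way, $A\cap W\subseteq\varphi(A)\cup\varphi'(A)$. The preimages of $\varphi(z)$ under these two maps are $z$ and $z+(c,0)$, which both lie in $\Omega$. Thus $\varphi(z)\notin A$. Since $\mathrm{val}_G(T_n)\to A$, we have $\varphi(z)\notin\mathrm{val}_G(T_n)$ for all large $n$. ∎

**Theorem 11.** *Fix any shapes with a common interior point, any $k\ge k_0$, and any $\rho>1$. Equivalence is undecidable for operations of weight at most $\rho$ that consist of rational contractions with diagonal linear parts. So is equality of their attractors. Moreover, $H_\rho$ is not bounded by any computable function.*

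*Proof.* The operations $F$ and $G$ are computable from the instance. If they are equivalent, they have the same attractor, namely the limit of the values of $T_n$. The first two claims therefore follow from Lemma 10. Agreement of rational operations on a given term is decidable, and there are finitely many terms of each height. A computable bound on $H_\rho$ would thus make equivalence decidable. ∎

Theorems 3, 8 and 11 together characterise the sets of shapes from which every operation can be learnt.

**Corollary 12.** *For any set of shapes and any $k\ge3$, the following are equivalent:*

1. *The shapes have no common interior point.*
2. *Every operation has a finite characteristic set.*
3. *The terms of height at most three form a universal set.*

*For $k\ge k_0$, these conditions hold if and only if equivalence of rational operations is decidable.*

## 5. Conclusion and future work

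We have determined when a perfect fit on a finite corpus certifies a learnt collage operation. Separated shapes always provide such a guarantee. For all other shapes, there is a threshold at weight one, both for the existence of finite characteristic sets for typical operations and for the height needed to distinguish rational ones.

The threshold itself is not settled. Theorem 5 shows that $H_1$ grows at least exponentially for shapes that are not separated, but we do not know whether it has a computable bound. This case includes the operations that tile a shape with smaller copies of itself. We have also made no attempt to minimise $k_0$.

Our results concern one operation with invertible transformations, and all terms are available as examples. If the examples must come from a given regular tree language, the replacement in Lemma 1 may lead out of that language. It would be interesting to know for which grammars the positive results remain true.
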